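\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{geometry,amsmath,amssymb,amsthm,dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}

\title{Which time-to-event forecasts can be verified beyond the censoring horizon?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When event times are right-censored at a fixed horizon, existing evaluation methods assess only the part of a forecast that lies within the horizon, and the mean is not elicitable. However, a forecast is often reissued at the horizon if the event is still pending. This article determines what can be verified when the reissued forecast is recorded and the population under evaluation is stable.

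Scoring functions gain nothing: a continuous functional with a strictly consistent score must still be a function of the censored distribution. Head-to-head comparisons gain a great deal. For the mean and for the full predictive distribution, the ideal forecaster beats every rival in expectation, however short the horizon.

Our main theorem characterizes all continuous finite-dimensional functionals that can be verified, by any method, at a given horizon. Those verifiable at every horizon are exactly the one-to-one transforms of expectations of the solutions of a constant-coefficient linear differential equation with a real rightmost characteristic root. Each of these has explicit strictly consistent comparison functions.

Beyond the horizon, the roles of means and quantiles are therefore reversed. The mean is the only continuous, scale-equivariant point forecast that can be verified, while a quantile cannot be verified unless the entire distribution is reported with it.
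\end{abstract}

\section{Introduction}

Many time-to-event forecasts look much further ahead than an evaluator can afford to wait. A fleet operator may have one year of follow-up with which to choose between two models of remaining useful life, for components that last twenty years. An insurer choosing between models of life expectancy is in the same position. In most forecast cases the event time $T$ is known only to have reached the length $\tau$ of the follow-up window.

\citet{taggart} studied this setting, building on the theory of consistent scoring functions \citep{gneiting} and of localized scoring rules \citep{depunder}. They showed that quantiles can be elicited up to time $\tau$, and that the mean is not locally elicitable, since two distributions can agree before $\tau$ and have different means. They concluded that expected time-to-event forecasts have no comparably sound method of evaluation. The scores of \citet{jonkers} for random censoring likewise assess a forecast only on the region reached by follow-up.

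The operational forecasts in \citet{taggart} have a feature that their theory does not use: they are issued repeatedly. If the event is pending when the window closes, each forecaster states afresh how much time remains. This reissued forecast is evidence about the unobserved tail, but it comes from the party being evaluated. We ask which forecasts can be verified with such evidence, and by what kind of method. We obtain three answers.

First, two forecasters can be compared soundly by completing each censored observation with the \emph{average} of their reissued forecasts. This works for means and for predictive distributions, at any horizon, provided that the population is stable (Theorem~\ref{thm:pooled}).

Second, we characterize every continuous finite-dimensional functional that can be verified at a fixed horizon (Theorem~\ref{thm:fixed}), and list those that can be verified at every horizon (Theorem~\ref{thm:complete}). These are the main results. The list contains the mean and the pair (mean, variance). No summary that determines a quantile is verifiable unless it determines the whole distribution.

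Third, the head-to-head format is unavoidable. No scoring function can use reissued forecasts to elicit a continuous functional that depends on the tail (Theorem~\ref{thm:noscore}). For the mean, the record of an incorrect forecaster can even have exactly the same distribution as that of the ideal forecaster.

The closest earlier work is in reinforcement learning. Checking a prediction against its successor is the temporal-difference idea of \citet{sutton}, which \citet{maystre} applied to survival models. The positivity behind Theorem~\ref{thm:pooled}(a) is that of \citet{tsitsiklis}, and pairwise selection among discounted value functions is developed by \citet{xie}, \citet{liu} and \citet{vanderlaan}. We regard Theorem~\ref{thm:pooled}(a) as an adaptation of these ideas. The failure of one particular score, the squared temporal difference, is well known \citep{baird}; Theorem~\ref{thm:noscore} covers all scores.

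Functionals that can be \emph{computed} by a backward recursion have also been studied. Among finite families of expectations, they are moments or exponential-polynomial moments \citep{rowland,marthe}, and among monotone cash-invariant scalar functionals they are essentially the exponential means \citep{kupper}. Our theorems concern what can be \emph{verified} from data, and assume neither linearity nor monotonicity. The two properties differ: some functionals obey an exact linear recursion and yet cannot be verified. To our knowledge, Theorems~\ref{thm:fixed}--\ref{thm:noscore} are new.

Section~\ref{s:setup} describes the setting and the head-to-head comparisons. Section~\ref{s:main} contains the characterizations and the impossibility theorem. Section~\ref{s:practical} draws practical conclusions. All proofs are in the appendix.

\section{Evaluation of time-to-event forecasts when forecasts are reissued}\label{s:setup}

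\subsection{Systems, forecasters and records}

Fix a horizon $\tau>0$. As in \citet{taggart}, write $[T]_\tau=\min(T,\tau)$, and write $[F]_\tau$ for its distribution when $T\sim F$. The distribution of $T+\tau$ is denoted by $F^{+\tau}$, and the point mass at $t$ by $\delta_t$.

A forecast case starts in a \emph{state} $\xi_0$, drawn from a distribution $\mu$. The state is the information available to forecasters, and may include the entire history of the case. Given $\xi_0$, either the event occurs at some time in $[0,\tau)$, or the case survives the window and moves to a state $\xi_1$, from which the same mechanism starts again. We call $\mu$ together with this mechanism a \emph{system}. The total time $T$ to the event is assumed finite, and $F_\xi$ is its distribution given $\xi_0=\xi$.

A \emph{forecaster} is a measurable function $x$ of the state. It is \emph{ideal} for a single-valued functional $U$ if $x(\xi)=U(F_\xi)$. Write $x_0=x(\xi_0)$ for the initial forecast and $x_1=x(\xi_1)$ for the reissued forecast, which refers to the time then remaining. The evaluator sees the \emph{record}
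\[
W(x)=(x_0,[T]_\tau,x_1),
\]
whose last entry is blank if $T<\tau$. The evaluator does not know the system or see the states.

Reissued forecasts can be trusted only if forecasts made in similar circumstances are themselves being tested. We say that a system has \emph{overlap} $\kappa$ if
\begin{equation}\label{eq:overlap}
\PPP(T\geq\tau,\ \xi_1\in B)\leq\kappa\,\mu(B)\qquad\text{for all measurable }B,
\end{equation}
and that it is \emph{balanced} if this holds with $\kappa=1$. Stationary populations are balanced, since the survivors form part of a population with distribution $\mu$. So are populations that grow while keeping the same composition.

\subsection{Consistent comparison functions}

Tests of equal predictive performance \citep{diebold} use scores only through the score differential of two forecasters. We take the differential as the basic object.

\begin{defn}
A \emph{comparison function} is a real function $D(x,x')$ of the two records $W(x)$ and $W(x')$ from the same case, satisfying $D(x',x)=-D(x,x')$. It is \emph{strictly consistent} for $U$, relative to a class of systems and forecasters, if $\EEE D(x,x')<0$ whenever $x$ is ideal and $\PPP(x_0\neq x_0')>0$. A real-valued \emph{scoring function} $S$ is strictly consistent if $S(W(x))-S(W(x'))$ is.
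\end{defn}

Suppose that $U(F)=\EEE_Fg(T)$, where $g$ takes values in a Hilbert space and
\begin{equation}\label{eq:recursion}
g(t+\tau)=Ag(t)\qquad\text{for all }t\geq0,
\end{equation}
for a continuous affine map $A$ with linear part $J$. A forecaster's \emph{completed observation} is
\[
y=\begin{cases}g(T)&\text{if }T<\tau,\\ Ax_1&\text{if }T\geq\tau.\end{cases}
\]
The ideal forecaster satisfies $\EEE[y\mid\xi_0]=x_0$. For two forecasters, put $\bar y=(y+y')/2$ and define the \emph{pooled comparison}
\begin{equation}\label{eq:pooled}
D(x,x')=\|x_0-\bar y\|^2-\|x_0'-\bar y\|^2 .
\end{equation}

For the mean, $g(t)=t$, and a censored observation is replaced by $\tau+(x_1+x_1')/2$. For predictive distributions, $g(t)=\one_{[0,t)}\in L^2(0,\infty)$, forecasts are survival functions, and $J$ is translation to the right by $\tau$. Then (\ref{eq:pooled}) is the difference in continuous ranked probability score (CRPS), averaged over a remaining time drawn from the equal mixture of the two reissued distributions. In both cases $J$ is an isometry.

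\begin{thm}\label{thm:pooled}
Suppose that every $F_\xi$ has a finite mean.
\begin{enumerate}
\item[(a)] Consider mean or distribution forecasts in a balanced system. Suppose that $x$, $x'$ and the ideal forecaster $m$ are square integrable, and that $\PPP(x_0\neq x_0')>0$. Then
\[
\Delta=\EEE\langle x_0-x_0',\,(x_0-y)-(x_0'-y')\rangle
\]
is positive, and the pooled comparison satisfies
\begin{equation}\label{eq:margin}
\big(\EEE D(x,x')+\Delta\big)^2\leq8\Delta\,\EEE\|x_0-m_0\|^2 .
\end{equation}
In particular, it is strictly consistent.
\item[(b)] Suppose that $q>1$ and $\kappa<\big((2L+3\tau)/(2L+\tau)\big)^{q-1}$. With $r=(x_0-x_0')/(x_0+x_0'+\tau)$, the comparison function
\begin{equation}\label{eq:power}
q\,\mathrm{sgn}(r)|r|^{q-1}(x_0-y+x_0'-y')-(q-1)|r|^q(x_0-y-x_0'+y')
\end{equation}
is strictly consistent for the mean, relative to systems with overlap $\kappa$ and forecasts in $[0,L]$.
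\end{enumerate}
\end{thm}

The quantity $\EEE\|x_0-m_0\|^2$ is the excess of the \emph{uncensored} mean squared error, or mean CRPS, of $x$ over that of the ideal forecaster. By (\ref{eq:margin}), a forecaster who fails to win has excess at least $\Delta/8$, and $\Delta$ can be estimated from the records. Part~(b) accommodates any finite overlap, by taking $q$ large.

A small example shows why pooling matters. Let $\tau=1$. A new component survives its first window, and inspection then reveals a remaining life of exactly $1$ or $3$, with equal probability. The states (new, $3,2,1,0$) have the balanced distribution $(2,1,1,2,2)/8$. IdealIda issues the means $(3,3,2,1,0)$. SteadySam dislikes large revisions and issues $(3,2.5,2,1,0)$. Their right-censored forecasts coincide, so threshold-weighted scores cannot separate them. If each is scored by squared error against their own completed observation, Sam wrongly wins, with $3/16$ against $1/4$. The pooled comparison has expectation $-1/32$, in favor of Ida.

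\section{Evaluation beyond the censoring horizon}\label{s:main}

Let $\FF$ be the class of finitely supported distributions on $[0,\infty)$. We write $F_n\to F$ for weak convergence with supports in a common bounded interval, and call $U:\FF\to\RRR^k$ \emph{continuous} if this implies $U(F_n)\to U(F)$. A system is \emph{finite} if it has finitely many states, each has positive $\mu$-probability, and each $F_\xi$ lies in $\FF$. The negative results below use only finite balanced systems, and so apply to every larger class.

\subsection{Verifiable functionals}

The following requirement does not refer to any particular method of evaluation.

\begin{defn}
Two finite balanced systems, each equipped with a pair of forecasters $(x,x')$, \emph{confound} $U$ if
\begin{itemize}
\item $(W(x),W(x'))$ has the same distribution in both, with $\PPP(x_0\neq x_0')>0$, and
\item $x$ is ideal in the first system and $x'$ is ideal in the second.
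\end{itemize}
The functional $U$ is \emph{verifiable} at horizon $\tau$ if no two such systems confound it. It is \emph{completely verifiable} if it is verifiable at every horizon.
\end{defn}

If $U$ is not verifiable, then no number of independent forecast cases can reveal which of the two confounded forecasters is right.

Let $\Theta$ be the shift $(\Theta v)(t)=v(t+\tau)$. A \emph{shift space} is a finite-dimensional space $V$ of continuous real functions on $[0,\infty)$ that contains the constants and satisfies $\Theta V\subset V$. A \emph{grid} is a set $\Gamma=\{u+n\tau:u\in E,\ n=0,1,\ldots\}$, where $E\subset[0,\tau)$ is finite and nonempty. The shift acts on the space $V_\Gamma$ of restrictions to $\Gamma$, and we write $\rho_\Gamma$ for its spectral radius there.

\begin{defn}
A shift space has the \emph{Perron property} if, for every grid $\Gamma$, some nonzero $v\in V_\Gamma$ satisfies $v\geq0$ and $\Theta v=\rho_\Gamma v$.
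\end{defn}

In words, the fastest exponential growth in $V$ is attained without change of sign. This holds with $v=1$ if the members of $V$ grow at most polynomially.

\begin{thm}\label{thm:fixed}
A continuous functional $U:\FF\to\RRR^k$ is verifiable at horizon $\tau$ if and only if it has convex level sets and there is a shift space $V$, of dimension at most $k+1$, such that
\begin{enumerate}
\item[(i)] $U(F)$ determines $\EEE_Fv(T)$ for every $v\in V$;
\item[(ii)] $U(F)$ is determined by $[F]_\tau$ together with the numbers $\EEE_F[\one\{T\geq\tau\}v(T-\tau)]$, $v\in V$;
\item[(iii)] $V$ has the Perron property.
\end{enumerate}
Sufficiency does not require continuity of $U$.
\end{thm}

Convex level sets are the classical necessary condition for elicitability \citep{gneiting}. When $V$ consists of the constants, Theorem~\ref{thm:fixed} describes functionals of the censored distribution, such as the right-censored quantiles of \citet{taggart}. Any dependence on the tail must pass through finitely many expectations, and the forecast must itself disclose those expectations. For example, the pair consisting of the right-censored lower median and the uncensored mean is verifiable, with $V$ spanned by $1$ and $t$.

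\subsection{Completely verifiable functionals}

For a nonzero real polynomial $p$, let $V_p$ be the space of real solutions of $p(\dd/\dd t)v=0$. It is spanned by the real and imaginary parts of the functions $t^je^{zt}$, where $z$ is a root of $p$ of multiplicity greater than $j$. Let $\FF_L$ consist of the members of $\FF$ supported on $[0,L]$.

\begin{thm}\label{thm:complete}
For a continuous functional $U:\FF\to\RRR^k$, the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ is verifiable at each horizon in some sequence tending to zero.
\item[(b)] $U$ is completely verifiable.
\item[(c)] For all $\tau$ and $L$, there is a comparison function that is strictly consistent for $U$, relative to finite balanced systems with $T\leq L$ and forecasts in $U(\FF_L)$.
\item[(d)] There is a nonzero real polynomial $p$ of degree at most $k+1$, with $p(0)=0$, such that
\[
U(F)=U(G)\iff\EEE_Fv(T)=\EEE_Gv(T)\ \text{ for all }v\in V_p,
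\]
and such that $\gamma=\max\{\mathrm{Re}\,z:p(z)=0\}$ is itself a root of $p$.
\end{enumerate}
\end{thm}

The comparison functions in (c) are constructed in the proof, and the argument for their consistency does not use finiteness of the system. Taking $p(z)=z^3$ shows that the pair (mean, variance) is completely verifiable.

The condition on $\gamma$ separates verification from computation. The pair $(\EEE e^T\cos T,\ \EEE e^T\sin T)$ obeys the recursion (\ref{eq:recursion}) at every horizon, but is not completely verifiable. It becomes so when $\EEE e^T$ is also reported.

\begin{cor}\label{cor:point}
Suppose that $U:\FF\to[0,\infty)$ is continuous and that $U(\delta_t)=t$ for all $t$.
\begin{enumerate}
\item[(a)] $U$ is verifiable at $\tau$ if and only if $U(F)=g^{-1}(\EEE_Fg(T))$, where $g$ is continuous and strictly increasing, and $g(t+\tau)=\beta g(t)+c$ for constants $\beta$ and $c$.
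\item[(b)] $U$ is completely verifiable if and only if it is the mean, or $U(F)=b^{-1}\ln\EEE_Fe^{bT}$ for some $b\neq0$.
\item[(c)] If $U$ is equivariant under changes of the unit of time and is verifiable at some horizon, then it is the mean.
\end{enumerate}
\end{cor}

Part (c) excludes, for instance, every expectile other than the mean. Quantiles are not continuous on $\FF$, but for them a stronger conclusion holds without any regularity assumption.

\begin{cor}\label{cor:quantile}
Let $U$ be a functional on $\FF$, with values in any set, that is verifiable at some horizon. If $U(F)$ determines the lower $\alpha$-quantile of $F$, for some fixed $0<\alpha<1$, then $U(F)$ determines $F$.
\end{cor}

Thus an uncensored median or interquartile interval cannot be rescued by reporting further summaries with it, short of the whole distribution.

\subsection{Scoring functions cannot see beyond the horizon}

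The next theorem shows that the obstruction to elicitability found by \citet[Theorem~4]{taggart} persists when the score may depend on the reissued forecast in an arbitrary way.

\begin{thm}\label{thm:noscore}
Fix a horizon $\tau$.
\begin{enumerate}
\item[(a)] Suppose that a functional $U$ on $\FF$, with values in any set, has a strictly consistent scoring function relative to finite balanced systems. If $[F_0]_\tau=[F_1]_\tau$, then $U((1-\lambda)F_0+\lambda F_1)$ is constant for $0<\lambda<1$. In particular, if $U$ is continuous, then $U(F)=U([F]_\tau)$ for all $F$.
\item[(b)] There is a finite balanced system with a non-ideal forecaster of the mean whose record has the same distribution as that of the ideal forecaster.
\end{enumerate}
\end{thm}

Part (a) applies to the mean and to the full distribution, both of which have strictly consistent comparison functions. Part (b) rules out, for the mean, every criterion computed from one forecaster's records, including reliability diagrams and measures of sharpness or forecast stability.

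\section{Practical implications}\label{s:practical}

Expected time-to-event forecasts can be evaluated soundly with short follow-up. The evaluator should archive the forecasts reissued at the end of each window, and compare forecasters in pairs using (\ref{eq:pooled}), or (\ref{eq:power}) if the population is changing. The resulting values can be averaged and tested in the same way as score differentials.

The right summary depends on the time scale of the decision. Within the horizon, quantiles and threshold-weighted scores remain appropriate. Beyond it, forecasters should issue means, moments or full distributions.

These conclusions have limits. Some link such as (\ref{eq:overlap}) between survivors and the evaluated population is needed, so a single cohort of new components observed for one window is not covered. If both forecasters are imperfect, (\ref{eq:margin}) bounds the loser's error from below, but does not guarantee that the winner has the smaller uncensored error. Finally, at a single fixed horizon we have characterized verifiability, but have not shown that it always yields a strictly consistent comparison function.

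\appendix

\section{Proofs of results}

We begin with the constructions of comparison functions. A function of $\xi_n$ is given the subscript $n$. Differences of forecasts, such as $h_n=x_n-x_n'$, are set to zero when $T<n\tau$. In a balanced system, induction on (\ref{eq:overlap}) gives
\begin{equation}\label{eq:iterate}
\PPP(T\geq n\tau,\ \xi_n\in B)\leq\mu(B).
\end{equation}
With $h=x-x'$ we have $y-y'=Jh_1$, so the pooled comparison can be written as
\begin{equation}\label{eq:split}
D(x,x')=2\langle h_0,x_0-y\rangle-\langle h_0,h_0-Jh_1\rangle .
\end{equation}

\begin{lem}\label{lem:potential}
Suppose that $g:[0,\infty)\to\RRR^d$ is continuous and satisfies (\ref{eq:recursion}), and that forecasts lie in a compact set $X$. Let $\Phi(x,x')$ be symmetric, convex and continuously differentiable on an open convex set containing $X^2$, $(AX)^2$ and all points $(g(t),g(t))$. Suppose that $\Phi$ is zero when $x=x'$ and positive otherwise, and that $\Phi(Ax,Ax')\leq\theta\,\Phi(x,x')$ on $X^2$. If $\kappa\theta<1$, then
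\[
D(x,x')=\nabla_1\Phi(x_0,x_0')\cdot(x_0-y)-\nabla_2\Phi(x_0,x_0')\cdot(x_0'-y')
\]
is strictly consistent for $\EEE_Fg(T)$, relative to systems with overlap $\kappa$.
\end{lem}

\begin{proof}
Write $D=R-R'$. Symmetry of $\Phi$ makes $D$ antisymmetric. If $x$ is ideal then $\EEE R=0$, so convexity gives
\[
\EEE D=-\EEE(R+R')\leq\EEE\Phi(y,y')-\EEE\Phi(x_0,x_0').
\]
Now $\Phi(y,y')$ vanishes when $T<\tau$, and is at most $\theta\Phi(x_1,x_1')$ otherwise. By (\ref{eq:overlap}), $\EEE D\leq(\kappa\theta-1)\EEE\Phi(x_0,x_0')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
To prove (a), let $\nu(B)=\mu(B)-\PPP(T\geq\tau,\xi_1\in B)$, which is a nonnegative measure. Since $J$ is an isometry,
\[
2\Delta=2\EEE\langle h_0,h_0-Jh_1\rangle=\EEE\|h_0-Jh_1\|^2+\int\|h\|^2\dd\nu .
\]
If $\Delta=0$, then $h_0=Jh_1$ almost surely, and by (\ref{eq:iterate}) also $h_n=Jh_{n+1}$ for every $n$. As $T$ is finite, $h_n$ is eventually zero, so $h_0=0$ almost surely. Hence $\Delta>0$.

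Put $a=x-m$. Subtracting the conditional mean identity for $m$ gives
\[
\EEE\langle h_0,x_0-y\rangle=\EEE\langle h_0,a_0-Ja_1\rangle
=\int\langle h,a\rangle\,\dd\nu+\EEE\langle Jh_1-h_0,Ja_1\rangle .
\]
By the Cauchy--Schwarz inequality, the square of this is at most
\[
2\Delta\Big(\int\|a\|^2\dd\nu+\EEE\|a_1\|^2\Big)=2\Delta\,\EEE\|a_0\|^2 .
\]
Together with (\ref{eq:split}), this proves (\ref{eq:margin}).

To prove (b), take $\Phi(x,x')=|x-x'|^q/(x+x'+\tau)^{q-1}$. This is convex where $x+x'+\tau>0$, being the perspective of $|\cdot|^q$ composed with an affine map. Lemma~\ref{lem:potential} applies with $\theta=((2L+\tau)/(2L+3\tau))^{q-1}$ and yields (\ref{eq:power}).
\end{proof}

Our counterexamples share a construction. For $F\in\FF$, the \emph{plain state} $\langle F\rangle$ draws $t$ from $F$. It produces the event at time $t$ if $t<\tau$, and otherwise moves to $\langle\delta_{t-\tau}\rangle$. Its time-to-event distribution is $F$.

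We specify a system by listing its other states, called \emph{special}, with weights that satisfy the balance inequality at those states. We then add the finitely many plain states required. Taking them in decreasing order of largest support point, we give each a weight exceeding the total weight of all states that can move to it. Normalizing produces a finite balanced system. When two systems are built together, we use the same plain states and plain weights in both. All forecasters are ideal at plain states.

\begin{lem}\label{lem:substitution}
Let $U$ be any functional that is verifiable at $\tau$, and suppose that $U(F)=U(G)$. Then, for all $H\in\FF$ and $\lambda\in[0,1]$,
\begin{enumerate}
\item[(a)] $U(F)=U(\lambda F+(1-\lambda)G)$;
\item[(b)] $U(\lambda F^{+\tau}+(1-\lambda)H)=U(\lambda G^{+\tau}+(1-\lambda)H)$.
\end{enumerate}
\end{lem}

\begin{proof}
At special states, let $x$ issue the left side and $x'$ the right side of the claimed equality.

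For (a), assume that $0<\lambda<1$. The first system has two special states, of weights $\lambda$ and $1-\lambda$, which behave as $\langle F\rangle$ and $\langle G\rangle$. The second has one, of weight 1, which behaves as $\langle\lambda F+(1-\lambda)G\rangle$.

For (b), the first system has one special state, of weight 1, which moves to $\langle F\rangle$ with probability $\lambda$ and otherwise behaves as $\langle H\rangle$. The second uses $\langle G\rangle$ instead of $\langle F\rangle$. The reissued forecasts at these two plain states are equal.

In each case the joint records have the same distribution, $x$ is ideal in the first system, and $x'$ is ideal in the second. Verifiability forces $x=x'$.
\end{proof}

The next lemma adapts the linearization argument of expected utility theory \citep{herstein,dubra}.

\begin{lem}\label{lem:linear}
Let $\approx$ be an equivalence relation on $\FF$ that is preserved under limits and under mixing both sides with a common distribution. Suppose that $U:\FF\to\RRR^k$ is continuous and that $U(F)=U(G)$ implies $F\approx G$. Then there is a space $V$ of continuous functions, containing the constants and of dimension at most $k+1$, such that
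\[
F\approx G\iff\EEE_Fv(T)=\EEE_Gv(T)\ \text{ for all }v\in V .
\]
If moreover $F\approx G$ implies $F^{+\tau}\approx G^{+\tau}$, then $\Theta V\subset V$.
\end{lem}

\begin{proof}
Extend $\approx$ to positive measures of equal mass by normalizing. It is then preserved by adding a common measure. A common measure $H$ can also be cancelled. Indeed, if $F+H\approx G+H$, then replacing one copy of $F$ at a time gives $nF+H\approx nG+H$, and letting $n\to\infty$ gives $F\approx G$.

Let $M$ be the space of finitely supported signed measures of total mass zero. The set $N=\{c(F-G):F\approx G,\ c\geq0\}$ is a linear subspace of $M$. If $F-G=c(F'-G')$ with $F'\approx G'$, then $F+cG'=G+cF'\approx G+cG'$, so $F\approx G$. Thus $F\approx G$ if and only if $F-G\in N$.

The measures $\delta_t-\delta_0$ span $M$. If $k+1$ of them were independent modulo $N$, then $U$ would be a continuous injection of a $(k+1)$-dimensional simplex into $\RRR^k$, contrary to invariance of domain. So $M/N$ has dimension $d\leq k$. Identify it with $\RRR^d$, let $g(t)$ be the class of $\delta_t-\delta_0$, and let $V$ be spanned by $1$ and the coordinates of $g$. The class of any $\eta\in M$ is $\int g\,\dd\eta$, which gives the stated equivalence.

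To show that $g$ is continuous, choose $t_1,\ldots,t_d$ such that the measures $\delta_{t_i}-\delta_0$ span a complement $M'$ of $N$. Let $H$ be uniform on $\{0,t_1,\ldots,t_d\}$. Suppose that $s_n\to s$, and let $\eta_n\in M'$ be congruent to $\delta_{s_n}-\delta_s$ modulo $N$. If $\eta_n\not\to0$, then along a subsequence we can choose $c_n\in(0,1]$ with $H+c_n\eta_n\geq0$ and $c_n\eta_n\to\eta\neq0$. Taking limits in
\[
H+\delta_s+c_n(\delta_{s_n}-\delta_s)\approx H+\delta_s+c_n\eta_n
\]
gives $\eta\in N\cap M'$, a contradiction. Hence $g(s_n)\to g(s)$.

Finally, $V$ is exactly the set of functions that annihilate $N$. If $N$ is invariant under translation by $\tau$, then so is $V$.
\end{proof}

\begin{lem}\label{lem:perron}
If $U$ is verifiable at $\tau$, then every shift space satisfying (i) and (ii) of Theorem~\ref{thm:fixed} has the Perron property.
\end{lem}

\begin{proof}
Suppose that the property fails on a grid $\Gamma$. We build two systems in which a disagreement between the forecasters appears to sustain itself from one window to the next.

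\emph{Step 1: a dominant eigenvalue.} The nonnegative members of $V_\Gamma$ form a closed pointed cone that is invariant under $\Theta$. Let $\rho_+\geq1$ be the spectral radius of $\Theta$ on the span of this cone. A linear map that preserves a closed pointed cone with nonempty interior has its spectral radius as an eigenvalue, with an eigenvector in the cone \citep[Chapter~1]{berman}. Hence $\rho_+<\rho_\Gamma$.

Choose a basis $1,g_1,\ldots,g_d$ of $V_\Gamma$, so that $g=(g_1,\ldots,g_d)$ satisfies (\ref{eq:recursion}) on $\Gamma$. The convex hull $K$ of $g(\Gamma)$ has nonempty interior. The eigenvalues of $\Theta$ are $1$ and those of $J$. So $Jw=\beta w$ for some complex $\beta$ and $w$ with $|\beta|>\rho_+$ and $\mathrm{Re}(\beta w)\neq0$.

Fix $q$ with $1/|\beta|<q<1/\rho_+$. For large $n$, the point $1/(q\beta)$ lies in the convex hull of the $n$th roots of unity. Write $1/(q\beta)=\sum_lp_l\zeta^l$, where $\zeta=e^{2\pi i/n}$ and $(p_l)$ is a probability vector. With indices modulo $n$, put $w_j=\mathrm{Re}(\zeta^jw)$. Then
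\begin{equation}\label{eq:rotate}
\sum_lp_lJw_{j+l}=w_j/q .
\end{equation}
Choose an integer $R\geq2$ so large that $\lambda=qR/(R-1)<1/\rho_+$. Put $\lambda_r=\lambda$ for $1\leq r<R$, and $\lambda_R=0$. Then
\begin{equation}\label{eq:cancel}
\sum_{r=1}^R(1-\lambda_r/q)=0 .
\end{equation}

\emph{Step 2: a base point.} We claim that for some interior point $a$ of $K$, the point $b=(a-\lambda Aa)/(1-\lambda)$ is also interior. Otherwise an affine function $\ell$ is positive on the interior of $K$ and nonpositive on the convex set of all such points $b$. By continuity, $0\leq\ell(a)\leq\lambda\ell(Aa)$ for all $a\in K$. Then $v=\ell\circ g$ is nonnegative and nonzero, and $\Theta v\geq v/\lambda$. Iterating gives $\rho_+\geq1/\lambda$, a contradiction.

Choose finitely supported signed measures $\eta_j$ on $\Gamma$, of mass zero, with $\int g\,\dd\eta_j=w_j$. Since $a$ and $b$ are interior, there are finitely supported positive measures $\psi_r$ on $\Gamma$ that charge every atom of every $\eta_j$, have mass $1-\lambda_r$, and satisfy $\int g\,\dd\psi_r=a-\lambda_rAa$. After multiplying $w$ and all $\eta_j$ by a small positive constant, the measures
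\[
\psi^\sigma_{jr}=\psi_r+\sigma(1-\lambda_r/q)\eta_j,\qquad\sigma=\pm1,
\]
are nonnegative.

\emph{Step 3: the two systems.} System $\sigma$ has special states $(j,r)$, each of weight 1. From $(j,r)$ the case always survives the window. It moves to $(j+l,r+1)$ with probability $\lambda_rp_l$, and to $\langle\delta_t\rangle$ with probability $\psi^\sigma_{jr}\{t\}$. The weight flowing into a special state is at most $\lambda<1$, as balance requires.

The time-to-event distribution at $(j,r)$ has the form $G^{+\tau}$, with $G$ supported on $\Gamma$. By backward induction on $r$ and (\ref{eq:rotate}),
\[
\int g\,\dd G=\lambda_r(Aa+\sigma w_j/q)+a-\lambda_rAa+\sigma(1-\lambda_r/q)w_j=a+\sigma w_j .
\]
By (ii), the ideal forecast $u_j^\sigma$ at $(j,r)$ does not depend on $r$. By (i), $u_0^+\neq u_0^-$, because the corresponding expectations of $g(T)$ are $Aa\pm\mathrm{Re}(\beta w)$.

In both systems, let $x$ issue $u_j^+$ and $x'$ issue $u_j^-$ at $(j,r)$. Neither forecast depends on $r$, and $\sum_r\psi^\sigma_{jr}$ does not depend on $\sigma$, by (\ref{eq:cancel}). So the joint records have the same distribution, and the two systems confound $U$.
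\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Necessity.} Lemma~\ref{lem:substitution}(a) gives convex level sets. Define $F\approx G$ to mean that the equality in Lemma~\ref{lem:substitution}(b) holds for all $H$ and $\lambda$. This equivalence relation is preserved under mixing, and under limits because $U$ is continuous. By that lemma, $U(F)=U(G)$ implies $F\approx G$. Taking $\lambda=1$ shows that $F\approx G$ implies $U(F^{+\tau})=U(G^{+\tau})$, and hence $F^{+\tau}\approx G^{+\tau}$.

Lemma~\ref{lem:linear} therefore supplies a shift space $V$ satisfying (i). Two distributions that agree in the quantities listed in (ii) can be written as $\lambda F^{+\tau}+(1-\lambda)H$ and $\lambda G^{+\tau}+(1-\lambda)H$ with $F\approx G$, so (ii) holds. Lemma~\ref{lem:perron} gives (iii).

\emph{Sufficiency.} Take two finite systems with the same distribution of joint records, with $x$ ideal in the first and $x'$ ideal in the second. We must show that $x_0=x_0'$.

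Let $Z$ be the finite set of values of $(x_0,x_0')$. Since every state has positive probability, $(x_1,x_1')$ also takes values in $Z$. Given the initial pair $z$, let $Q(z,u)$ be the probability of an event at time $u<\tau$, and let $P(z,z')$ be the probability of survival with reissued pair $z'$. These are common to the two systems.

By (i), the first entry of $z$ determines a linear form $m_z:v\mapsto\EEE_Fv(T)$ on $V$, and the second entry determines a form $m_z'$. Averaging over the states of the first system that have pair $z$ gives
\begin{equation}\label{eq:bellman}
m_z(v)=\sum_uQ(z,u)v(u)+\sum_{z'}P(z,z')\,m_{z'}(\Theta v).
\end{equation}
The second system gives the same equation for $m'$.

Suppose that $h=m-m'$ is not identically zero. Say that $z'$ is accessible from $z$ if $P^n(z,z')>0$ for some $n\geq0$. Choose a class $C$ of mutually accessible pairs on which $h$ is not identically zero, such that $h$ vanishes at all pairs outside $C$ that are accessible from $C$. Let $E$ be the set of times $u$ for which $Q(z',u)>0$ at some $z'$ accessible from $C$. This set is nonempty because $T$ is finite. Let $\Gamma$ be its grid.

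In either system, a state whose pair $z$ is accessible from $C$ has its event time in $\Gamma$. For such $z$, therefore, $m_z$ and $m_z'$ are linear forms on $V_\Gamma$. By (\ref{eq:bellman}),
\[
h_z=\sum_{z'\in C}P(z,z')\,h_{z'}\circ\Theta\qquad(z\in C).
\]
Thus 1 is an eigenvalue of the tensor product of $P_C$, the restriction of $P$ to $C$, with the adjoint of $\Theta$ on $V_\Gamma$. If $\rho$ denotes the spectral radius of $P_C$, then $\rho\rho_\Gamma\geq1$.

Now take $v\in V_\Gamma$ from the Perron property, and put $f_z=m_z(v)\geq0$ for $z$ accessible from $C$. Equation (\ref{eq:bellman}) becomes
\[
f_z=\sum_uQ(z,u)v(u)+\rho_\Gamma\sum_{z'}P(z,z')f_{z'} .
\]
As $v$ is a nonzero eigenfunction, it is positive somewhere in $E$. So the first sum is positive at some pair accessible from $C$, and $f$ is positive along every path to that pair. Whether that pair is inside or outside $C$, the restriction of $f$ to $C$ satisfies $f=c+\rho_\Gamma P_Cf$ with $c\geq0$ and $c\neq0$. The irreducible matrix $P_C$ has a strictly positive left eigenvector $\pi$ with eigenvalue $\rho$. Then $(1-\rho\rho_\Gamma)\pi f=\pi c>0$, which contradicts $\rho\rho_\Gamma\geq1$. Hence $m=m'$.

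Finally, fix $z\in Z$, and let $F$ and $F'$ be the conditional distributions of $T$ given $z$ in the two systems. Convexity of level sets gives $z=(U(F),U(F'))$. We have $[F]_\tau=[F']_\tau$, and the expectations in (ii) equal $\sum_{z'}P(z,z')m_{z'}(v)$ for both distributions. So $U(F)=U(F')$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
If two systems confound $U$, choose $L$ to bound $T$ in both. The comparison function in (c) would then have both negative and positive expectation under the common distribution of records. So (c) implies (b), which clearly implies (a).

Assume (a). Letting $\tau\to0$ in Lemma~\ref{lem:substitution}(b) shows that the relation $U(F)=U(G)$ is preserved under mixing. Apply Lemma~\ref{lem:linear} to this relation to obtain $V$. By Lemma~\ref{lem:substitution}(b) with $\lambda=1$, the space $V$ is invariant under arbitrarily short shifts and their multiples. A finite-dimensional function space is closed under pointwise limits, so $V$ is invariant under all shifts.

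The shifts form a continuous semigroup on $V$, whose generator is differentiation. If $p$ is the characteristic polynomial of the generator, then $V\subset V_p$, and the dimensions agree. Also $p(0)=0$, since $V$ contains the constants.

The space $V_p$ satisfies (i) and (ii) at every horizon. Choose a horizon $\tau$ at which $U$ is verifiable, so short that $\tau|\mathrm{Im}\,z|<\pi$ for all roots $z$ of $p$. On the grid $\{0,\tau,2\tau,\ldots\}$ the eigenvalues of $\Theta$ are the numbers $e^{z\tau}$. By Lemma~\ref{lem:perron}, one of them equals $e^{\gamma\tau}$, and the choice of $\tau$ then forces $z=\gamma$. This proves (d).

Assume (d), and fix $\tau$ and $L$. We may suppose that $U$ is not constant. Choose a basis $1,g_1,\ldots,g_d$ of $V_p$, and relabel forecasts so that $U(F)=\EEE_Fg(T)$. Then (\ref{eq:recursion}) holds, and $J$ has spectral radius at most $\beta=e^{\gamma\tau}$. For any $\beta'>\beta$ there is therefore an inner product on $\RRR^d$ for which $\|J\|<\beta'$. Since $p(0)=0$, we have $\gamma\geq0$.

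Suppose that $\gamma=0$. Choose an integer $n>L/\tau$, put $\varepsilon=1/(2n^2)$, and arrange that $\|J\|\leq1+\varepsilon$. Let $f=\|x-x'\|$. Then $f_0=\sum_{j<n}(f_j-f_{j+1})$, so (\ref{eq:iterate}) gives
\[
\EEE f_0^2\leq n^2\,\EEE(f_0-f_1)^2\leq2n^2\big(\EEE f_0^2-\EEE f_0f_1\big).
\]
Hence $\EEE f_0f_1\leq(1-\varepsilon)\EEE f_0^2$. If $x$ is ideal, then by (\ref{eq:split}) the pooled comparison has expectation at most $-\EEE f_0^2+(1+\varepsilon)\EEE f_0f_1\leq-\varepsilon^2\EEE f_0^2$. It is therefore strictly consistent.

Suppose that $\gamma>0$. Take $g_1(t)=e^{\gamma t}$, and let $s(x,x')$ be the sum of the first coordinates of $x$ and $x'$, minus 1. For admissible forecasts, $1\leq s\leq2e^{\gamma L}$, and so
\[
s(Ax,Ax')=\beta s(x,x')+\beta-1\geq\beta's(x,x'),\qquad\text{where }\beta'=\beta+\frac{\beta-1}{2e^{\gamma L}} .
\]
Arrange that $\|J\|<\beta'$. For $q>1$, the function $\Phi=\|x-x'\|^q/s^{q-1}$ is convex and continuously differentiable on $\{s>0\}$. Lemma~\ref{lem:potential} applies with $\theta=\beta'(\|J\|/\beta')^q$, which is less than 1 for large $q$. This proves (c).
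\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
If $U$ is verifiable at $\tau$, Theorem~\ref{thm:fixed} gives a shift space spanned by $1$ and a function $g$. By (ii), $g(t)$ determines $U(\delta_{t+\tau})=t+\tau$. So $g$ is injective, and can be taken to be strictly increasing. Since $U(F)=U(\delta_{U(F)})$, condition (i) gives $g(U(F))=\EEE_Fg(T)$.

Conversely, a functional of this form has convex level sets and satisfies (i) and (ii), and $\beta>0$. If $\beta\leq1$, the Perron property holds with $v=1$. If $\beta>1$, it holds with $v=g+c/(\beta-1)$, which is positive because $\beta v=\Theta v>v$. This proves (a).

Part (b) follows from Theorem~\ref{thm:complete} in the same way, since $p(z)$ must be a multiple of $z^2$ or of $z(z-b)$ with $b$ real. For (c), rescaling time carries confounding systems at one horizon to confounding systems at any other. So $U$ is completely verifiable, and the mean is the only scale-equivariant functional in (b).
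\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Suppose that $U(F)=U(G)$, but that the distribution functions satisfy $F(s)<G(s)$ for some $s$. With $\lambda=\min(\alpha,1-\alpha)$, we can choose $H\in\FF$ such that $\lambda G(s)+(1-\lambda)H(s+\tau)=\alpha$. The lower $\alpha$-quantile of $\lambda G^{+\tau}+(1-\lambda)H$ is then at most $s+\tau$, while that of $\lambda F^{+\tau}+(1-\lambda)H$ exceeds $s+\tau$. This contradicts Lemma~\ref{lem:substitution}(b).
\end{proof}

The last proof uses the envelope argument familiar from revenue equivalence in auction theory \citep{myerson}.

\begin{proof}[Proof of Theorem~\ref{thm:noscore}]
To prove (a), assume that $F_0\neq F_1$. Write $F_i=N+\pi G_i^{+\tau}$, where $N$ is a measure on $[0,\tau)$, $\pi>0$ and $G_i\in\FF$. Put $F_\lambda=(1-\lambda)F_0+\lambda F_1$, $G_s=(1-s)G_0+sG_1$ and $u_s=U(G_s)$. Fix $\lambda\in(0,1)$ and let $w=U(F_\lambda)$. We first show that $S(w,\tau,u_s)$ does not depend on $s\in[0,1]$.

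With $\varepsilon=\pi\min(\lambda,1-\lambda)$, we can write $F_\lambda=\varepsilon G_s^{+\tau}+(1-\varepsilon)H_s$ with $H_s\in\FF$. Consider a system with one special state $\xi$, of weight 1, that behaves as $\langle G_s\rangle$. Consider also the system with a second special state, of weight 1, that moves to $\xi$ with probability $\varepsilon$ and otherwise behaves as $\langle H_s\rangle$. The ideal forecast at this second state is $w$.

Let $\ell(r,s)$ be the expected score of a window that starts at $\xi$, when $u_r$ is issued and the reissued forecast is ideal. It is affine in $s$; denote its slope by $b(r)$. Changing the forecast at $\xi$ alone cannot improve the expected score in either system. Thus, for $\theta\in\{0,\varepsilon\}$,
\[
f_\theta(s):=\theta S(w,\tau,u_s)+\ell(s,s)\leq\theta S(w,\tau,u_r)+\ell(r,s)=f_\theta(r)+(s-r)b(r).
\]
Exchanging $r$ and $s$ gives
\[
(s-r)b(s)\leq f_\theta(s)-f_\theta(r)\leq(s-r)b(r).
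\]
So $b$ is nonincreasing on $[0,1]$, and Riemann sums give $f_\theta(s)-f_\theta(0)=\int_0^sb(r)\,\dd r$. The right side does not depend on $\theta$. Subtracting the two cases shows that $S(w,\tau,u_s)$ is constant in $s$.

The same holds for $w'=U(F_{\lambda'})$, where $\lambda'\in(0,1)$. Now consider a system whose one special state produces events according to $N$, and otherwise moves to $\langle G_s\rangle$. The expected scores for issuing $w$ and $w'$ at this state do not depend on $s$. If $w\neq w'$, strict consistency requires $w$ to be strictly better when $s=\lambda$, and strictly worse when $s=\lambda'$. Hence $w=w'$. If $U$ is continuous, letting $\lambda$ tend to 0 and to 1 gives $U(F_0)=U(F_1)$.

To prove (b), rescale time so that $\tau=1$. Each row of the table below defines two special states $\xi$ and $\xi'$, each of weight 1. The state $\xi$ moves to $\langle\delta_j\rangle$ or $\langle\delta_k\rangle$, and the state $\xi'$ moves to $\xi$ or $\langle\delta_l\rangle$, each move having probability $1/2$. The ideal forecaster is $m$, and $x$ differs from $m$ only at the four states $\xi$.
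\begin{center}
\begin{tabular}{|ccc|cc|c|}
\hline
$j$&$k$&$l$&$m(\xi')$&$m(\xi)$&$x(\xi)$\\ \hline
4&2&6&6&4&5\\
6&2&1&4&5&4\\
4&4&5&6&5&6\\
6&4&0&4&6&5\\ \hline
\end{tabular}
\end{center}
The two records differ only on the twelve equally likely moves into or out of the states $\xi$, all of which are censored. For both forecasters, the pairs of initial and reissued forecasts on these moves are, in some order,
\[
(4,2),\ (4,4),\ (4,5),\ (4,6),\ (5,2),\ (5,4),\ (5,4),\ (5,6),\ (6,4),\ (6,4),\ (6,5),\ (6,6).
\]
Hence $W(x)$ and $W(m)$ have the same distribution.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baird(1995)]{baird}
Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. \emph{International Conference on Machine Learning}, 30--37.

\bibitem[Berman and Plemmons(1994)]{berman}
Berman, A. and Plemmons, R. J. (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

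\bibitem[de Punder et al.(2026)]{depunder}
de Punder, R., Diks, C., Laeven, R. and van Dijk, D. (2026). Localizing strictly proper scoring rules. \emph{Journal of the American Statistical Association}.

\bibitem[Diebold and Mariano(1995)]{diebold}
Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. \emph{Journal of Business \& Economic Statistics}, 13, 253--263.

\bibitem[Dubra et al.(2004)]{dubra}
Dubra, J., Maccheroni, F. and Ok, E. A. (2004). Expected utility theory without the completeness axiom. \emph{Journal of Economic Theory}, 115, 118--133.

\bibitem[Gneiting(2011)]{gneiting}
Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association}, 106, 746--762.

\bibitem[Herstein and Milnor(1953)]{herstein}
Herstein, I. N. and Milnor, J. (1953). An axiomatic approach to measurable utility. \emph{Econometrica}, 21, 291--297.

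\bibitem[Jonkers et al.(2026)]{jonkers}
Jonkers, J., Van Wallendael, G., Duchateau, L. and Van Hoecke, S. (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.

\bibitem[Kupper and Schachermayer(2009)]{kupper}
Kupper, M. and Schachermayer, W. (2009). Representation results for law invariant time consistent functions. \emph{Mathematics and Financial Economics}, 2, 189--210.

\bibitem[Liu et al.(2025)]{liu}
Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P. and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021.

\bibitem[Marthe et al.(2023)]{marthe}
Marthe, A., Garivier, A. and Vernade, C. (2023). Beyond average return in Markov decision processes. \emph{Advances in Neural Information Processing Systems}, 36.

\bibitem[Maystre and Russo(2022)]{maystre}
Maystre, L. and Russo, D. (2022). Temporally-consistent survival analysis. \emph{Advances in Neural Information Processing Systems}, 35.

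\bibitem[Myerson(1981)]{myerson}
Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Rowland et al.(2019)]{rowland}
Rowland, M., Dadashi, R., Kumar, S., Munos, R., Bellemare, M. G. and Dabney, W. (2019). Statistics and samples in distributional reinforcement learning. \emph{International Conference on Machine Learning}.

\bibitem[Sutton(1988)]{sutton}
Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3, 9--44.

\bibitem[Taggart et al.(2026)]{taggart}
Taggart, R. J., Loveday, N. and Louis, S. (2026). Evaluating time-to-event forecasts under fixed-horizon right-censoring. arXiv:2603.14835.

\bibitem[Tsitsiklis and Van Roy(1997)]{tsitsiklis}
Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42, 674--690.

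\bibitem[van der Laan et al.(2026)]{vanderlaan}
van der Laan, L., Syrgkanis, V. and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

\bibitem[Xie and Jiang(2021)]{xie}
Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. \emph{International Conference on Machine Learning}. arXiv:2008.04990.

\end{thebibliography}

\end{document}
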